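# An exponentially accurate continuity correction for the negative binomial distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an elementary continuity correction of every order $N$ for the $\mathrm{NegBin}(r,p)$ distribution and determine its error up to universal constants. At the threshold $a$, with $m=\min(a,r)$, the worst-case error in the normal deviate has exact order $\Gamma(N+\frac12)(2\pi m)^{-N-1/2}$ for large $m$ and all $N\le 2\pi m$. The choice $N=\lfloor 2\pi m\rfloor$ gives both tail probabilities with relative error $\mathcal O(e^{-2\pi m})$, for all $a,r\ge1$ and all $p\in(0,1)$. This improves the main theorem of Ouimet (2021), which states an absolute error $\mathcal O_p(r^{-3/2})$ in the bulk. As applications, we obtain polynomial corrections of all orders uniformly in $p$, amending two coefficients in that theorem, and we find the periodic term in the median of the jittered distribution.

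**Keywords:** continuity correction, negative binomial distribution, incomplete beta function, relative error, optimal truncation, median.

**MSC 2020:** 62E20, 62E17, 41A60, 33B20.

## 1. Introduction

Let $r>0$, $p\in(0,1)$ and $q=1-p$. A random variable $K\sim\mathrm{NegBin}(r,p)$ satisfies
$$
\mathbb P(K=k)=\frac{\Gamma(r+k)}{\Gamma(r)\,k!}\,q^rp^k,\qquad k\in\mathbb N_0,
$$
and is standardized by the map $x\mapsto\delta_x=(qx-rp)/\sqrt{rp}$. For an integer $a\ge1$, its upper tail is an incomplete beta function:
$$
\mathbb P(K\ge a)=I_p(a,r)=\frac1{B(a,r)}\int_0^pu^{a-1}(1-u)^{r-1}\,du .
$$
Write $\phi$, $\Phi$ and $\Psi=1-\Phi$ for the standard normal density, distribution function and tail. For real $a>0$, define the *normal deviate* $z$ and the *exact continuity correction* $c_{r,p}(a)$ by
$$
I_p(a,r)=\Psi(z),\qquad z=\delta_{a-c_{r,p}(a)} .\tag{1}
$$

Following the treatment of the binomial law by Cressie (1978), Ouimet (2021, Theorem 1) gave a three-term approximation to $c_{r,p}(a)$. The stated error in the tail probabilities is $\mathcal O_p(r^{-3/2})$, for fixed $p$ and $|\delta_a|$ of order at most $r^{1/6}$. Our aim is to remove the restrictions on $p$ and $a$, to control the relative error, and to find how far the accuracy can be pushed.

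Section 2 defines corrections of all orders and gives matching upper and lower bounds on their error. The constants do not depend on the order. The order can therefore grow with the parameters, which makes the relative error exponentially small. Section 3 applies the result to polynomial corrections and to the median of a jittered negative binomial variable. Earlier work is discussed next to the statements it concerns, and the longer proofs are in the appendices.

**Notations.** We write $u=\mathcal O(v)$ if $|u|\le Cv$ throughout the stated range, with $C$ universal. Any dependence of $C$ on a parameter is shown by a subscript. We write $u\asymp v$ if $u=\mathcal O(v)$ and $v=\mathcal O(u)$. The symbol $[\epsilon^k]$ extracts a coefficient of a power series, and $\zeta$ is the Riemann zeta function.

## 2. A continuity correction of every order

For real $a,r>0$, put
$$
\alpha=\frac a{a+r},\quad\beta=1-\alpha,\quad h=\frac{ar}{a+r},\quad m=\min(a,r),\quad t=\frac{\alpha-p}{\alpha\beta}.
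$$
Then $m/2\le h\le m$. Let $V(t)=(1+\alpha t)(1-\beta t)$, and define $\eta$ and $w$, with the sign of $t$, by
$$
\frac{\eta^2}2=\int_0^t\frac{u\,du}{V(u)},\qquad w=\sqrt h\,\eta,\qquad\text{so that}\qquad\frac{w^2}2=a\log\frac\alpha p+r\log\frac\beta q.\tag{2}
$$
The map $t\mapsto\eta$ is an analytic diffeomorphism of $(-1/\alpha,1/\beta)$ onto $\mathbb R$. We use $(\alpha,\eta,h)$ as coordinates in place of $(a,r,p)$, and primes denote derivatives in $\eta$. Quotients at $\eta=0$ are defined by continuity. All errors are measured by
$$
E_N=\frac{\Gamma(N+\frac12)}{(2\pi m)^{N+1/2}},\qquad N\ge1 .
$$

We begin with an additive expansion of the tail. Let $f=\eta/t$ and
$$
S_0=\frac1\eta-\frac1t,\qquad S_k(\eta)=\frac{S_{k-1}'(\eta)-S_{k-1}'(0)f(\eta)}{\eta},\quad k\ge1.\tag{3}
$$

**Lemma 1 (Additive expansion).** *For all real $a,r>0$, all $p\in(0,1)$ and all $N\ge1$,*
$$
I_p(a,r)=\Psi(w)-\phi(w)\Big\{\sum_{k=0}^{N-1}\frac{S_k(\eta)}{h^{k+1/2}}+R_N\Big\},\qquad|R_N|\le\frac{9E_N}{\max(1,|t|)} .
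$$

*Proof.* See Appendix A.2. ∎

**Remark 1.** Up to normalization, the series is the uniform expansion of Temme (1975, 1982), and the contribution of Lemma 1 is the bound. Gil, Segura and Temme (2020) apply the series to the negative binomial law as an asymptotic expansion, with $\alpha$ bounded away from $0$ and $1$. For unbalanced parameters, Temme (1987) and Nemes and Olde Daalhuis (2016) give remainder estimates with an incomplete gamma function in place of $\Psi$.

Our proof writes $R_N$ as an integral along the imaginary axis. This idea comes from resurgence theory: see Boyd (1994) for Stirling's series, and Dunster, Paris and Cang (1998) and Olde Daalhuis (1998) for the late coefficients in the incomplete gamma case. The partial fraction series (13) used in the proof corresponds, at $\eta=0$, to a formula of Raab (1984).

We now move the expansion inside $\Psi$. Define $y_0,y_1,\dots$ and the formal series $\hat y=\sum_{k\ge0}y_k\epsilon^k$ by
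$$
y_0=\frac1\eta\log\frac t\eta,\qquad y_k=\frac{G_k(\eta)-G_k(0)}\eta,\qquad G_k=[\epsilon^k]\Big\{\log(1+\epsilon\hat y')-\frac{\epsilon\hat y^2}2\Big\},\quad k\ge1.\tag{4}
$$
This is a recursion, because $G_k$ involves only $y_0,\dots,y_{k-1}$. Each $y_k$ is real analytic on $\mathbb R$ and is a polynomial in $1/\eta$, $1/t$ and $\log(t/\eta)$; see Appendix A.1. For example,
$$
y_1=\frac1\eta\Big\{\frac{V(t)}{t^2}-\frac1{\eta^2}-\frac{y_0}\eta-\frac{y_0^2}2+\frac{1-\alpha\beta}{12}\Big\}.
$$
The deviate and the continuity correction of order $N$ are
$$
z_N=w+\sum_{k=0}^{N-1}\frac{y_k(\eta)}{h^{k+1/2}},\qquad c^{(N)}_{r,p}(a)=\frac{\sqrt{rp}}q\,(\delta_a-z_N).
$$

**Theorem 1 (Continuity correction with sharp error).** *There are universal constants $C,c,m_0>0$ with the following properties.*

*(i) For all real $a,r\ge1$, all $p\in(0,1)$ and all $N\ge1$,*
$$
|z-z_N|\le\frac{C}{1+|\eta|}\cdot\frac{\Gamma(N+\frac12)}{(2\pi m)^{N+1/2}} .
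$$

*(ii) For all $r\ge1$, all $p\in(0,1)$, all integers $a\ge1$ and all $1\le N\le2\pi m$,*
$$
\mathbb P(K\ge a)=\Psi\big(\delta_{a-c^{(N)}_{r,p}(a)}\big)\Big\{1+\mathcal O\Big(\frac{1+|w|}{1+|\eta|}E_N\Big)\Big\},
$$
$$
\mathbb P(K<a)=\Phi\big(\delta_{a-c^{(N)}_{r,p}(a)}\big)\Big\{1+\mathcal O\Big(\frac{1+|w|}{1+|\eta|}E_N\Big)\Big\}.
$$
*For $N=\lfloor2\pi m\rfloor$, both relative errors are $\mathcal O(e^{-2\pi\min(a,r)})$.*

*(iii) If $m\ge m_0$ and $1\le N\le2\pi m$, then $\sup_{0<p<1}|z-z_N|\ge cE_N$.*

At a fixed order, the absolute error can be bounded in terms of $rp$ alone.

**Corollary 1.** *For all $N\ge1$, $r\ge1$ and $p\in(0,1)$,*
$$
\sup_{a\in\mathbb N}\Big|\mathbb P(K\ge a)-\Psi\big(\delta_{a-c^{(N)}_{r,p}(a)}\big)\Big|=\mathcal O_N\big((rp)^{-N-1/2}\big).
$$

*Proofs.* See Appendix A.3. ∎

**Remark 2.** In the bulk considered by Ouimet (2021), $a\ge(1-r^{-1/3})rp/q$. There, part (ii) replaces the absolute error $\mathcal O_p(r^{-3/2})$ by the relative error
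$$
\mathcal O\Big(\exp\big\{-2\pi r\min\big(1,(1-r^{-1/3})p/q\big)\big\}\Big).
$$
The number $2\pi$ in (i) cannot be increased, even with other coefficients $y_k(\eta;\alpha)$. Indeed, letting $h\to\infty$ forces the coefficients to be those in (4), and then (iii) applies. Since $a$ and $r$ are real in (i), the result also covers the beta law and the binomial tail $I_p(a,n-a+1)$. Unlike the constant in Lemma 1, the constants in Theorem 1 have not been evaluated numerically.

**Remark 3.** The first deviate, $z_1=w+w^{-1}\log(t/\eta)$, is a modified signed likelihood root in the sense of Barndorff-Nielsen (1986). Accurate approximations to $z$ of fixed order go back to Peizer and Pratt (1968), and Alfers and Dinges (1984) proved inequalities for approximations of this type. The inequalities of Zubkov and Serov (2012) and Harremoës (2016) hold for all parameters, with a resolution of one lattice step. Elezović (2026a,b) gives complete expansions of the negative binomial mass function and of the beta and binomial tails, at a bounded distance from the centre and for $p$ in compact sets.

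The recursion (4) is the counterpart of the perturbation scheme with which Temme (1992) inverts $I_p(a,r)$. What is new in Theorem 1 is the error analysis. We know of no earlier bound for $z-z_N$ that is uniform in $N$, $a$, $r$ and $p$, and of no earlier matching lower bound.

## 3. Applications

Both applications use Theorem 1 near the mean, in the form given by Lemma 2 in Appendix B. In this section $s=(rp)^{-1/2}$.

### 3.1. Polynomial continuity corrections

The corrections of Cressie (1978) and Ouimet (2021) are polynomials in the standardized threshold. For fixed $p$ and a bounded standardized threshold, such polynomials can be derived from lattice Edgeworth series; see Kolassa and McCullagh (1990). Theorem 1 yields them uniformly in $p$, on a range of thresholds proportional to the mean.

**Theorem 2.** *Let $x=\delta_{a-1/2}$. There are a universal $\varepsilon_0>0$ and polynomials $Q_j$ of degree at most $j+1$, with coefficients depending only on $p$, such that for every $J\ge1$ and $1+|x|\le\varepsilon_0\sqrt{rp}$,*
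$$
c_{r,p}(a)=\frac12+\frac1q\sum_{j=1}^J\frac{Q_j(x)}{(rp)^{(j-1)/2}}+\mathcal O_J\Big(\frac{(1+|x|)^{J+2}}{q\,(rp)^{J/2}}\Big).
$$
*The first two are*
$$
Q_1(x)=\frac{1+p}6(x^2-1),\qquad Q_2(x)=-\frac{5+4p+5p^2}{72}x^3+\frac{1-p+p^2}{36}x .
$$

*Proof.* Apply Lemma 2 with $N=J$ and $u=\xi+qs^2/2$, where $\xi=sx$. Expand $\sum_{k\le J}s^{2k}g_k(\xi+qs^2/2,p)$ in $(\xi,s)$ up to total degree $J+1$. The remainder is $\mathcal O_J((|\xi|+s)^{J+2})$, uniformly in $p\in[0,1]$. The constant term vanishes and the linear part is $\xi$. Write the homogeneous part of degree $j+1$ as $-s^{j+1}Q_j(x)$. Then
$$
z=x-\sum_{j=1}^Js^jQ_j(x)+\mathcal O_J\big(s^{J+1}(1+|x|)^{J+2}\big),
$$
and $c_{r,p}(a)=\frac12+(x-z)/(qs)$ by (1). The expansions in Lemma 2 give
$$
-Q_1=\frac q2+\frac{2p-1}3-\frac{1+p}6x^2,\qquad-Q_2=\frac{5+4p+5p^2}{72}x^3+\Big(\frac{5+p-7p^2}{36}-\frac{q(1+p)}6\Big)x,
$$
which simplify as stated. ∎

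**Remark 4.** The correction $c^\star_{r,p}$ printed in Ouimet (2021) has $5+16p+17p^2$ and $1-4p-2p^2$ in place of the two numerators in $Q_2$. For bounded $x$, Theorem 2 with $J=2$ gives
$$
\Psi\big(\delta_{a-c^\star_{r,p}(a)}\big)-\mathbb P(K\ge a)=-\frac{1+p}{12r}(2x^3+x)\phi(x)+\mathcal O_p(r^{-3/2}).
$$
The rate $r^{-3/2}$ stated there therefore requires the coefficients of $Q_2$. The median expansion in that paper is unaffected, since it uses only $x=\mathcal O_p(r^{-1/2})$.

### 3.2. The periodic term in the jittered median

Let $U\sim\mathrm{Uniform}(0,1)$ be independent of $K$. Ouimet (2021, Theorem 2) showed that the median of $K+U$ is $\nu+\mathcal O_p(r^{-1})$, where
$$
\nu=\frac{rp}q+\frac{1-2p}{3q}.
$$
For the Poisson law, Coeurjolly and Rousseau-Trépanier (2019) had also identified the next term, which oscillates. The following result does this for the negative binomial law.

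**Theorem 3.** *Let $\theta=\nu-\lfloor\nu\rfloor$. If $rp$ exceeds a universal constant, then*
$$
\mathrm{Median}(K+U)=\nu+\frac1{rp}\Big\{\frac q3\,\theta(1-\theta)(1-q\theta)-\frac{4(1-2p)(2+pq)}{405\,q}\Big\}+\mathcal O\Big(\frac1{q\,(rp)^2}\Big).
$$

Letting $p\to0$ with $rp=\lambda$ recovers the Poisson expansion, with remainder $\mathcal O(\lambda^{-2})$. The non-periodic term corresponds to the second-order term of the beta median; compare Elezović (2026b, Theorem 5.1) and Lyon (2026).

*Proof.* Put
$$
d=2p-1,\qquad u_*=-\frac d3s^2+\frac{4d(2+pq)}{405}s^4,\qquad a_*=\frac{rp}q(1+u_*).
$$
For real $a$, let $D=q(a-a_*)$, so that $u=u_*+s^2D$ in Lemma 2. Apply that lemma with $N=2$ and $|D|\le2$. The terms free of $D$ cancel up to $\mathcal O(s^6)$, because
$$
\frac{4(2+pq)}{405}-\frac{(1+p)d}{54}-\frac{5+p-7p^2}{108}+\frac{13+29pq}{1620}=0 .
$$
Hence $z/s=(1+\chi s^2)D-\frac{1+p}6s^2D^2+\mathcal O(s^4)$ for a bounded $\chi=\chi(p)$. It follows that
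$$
\frac{\sqrt{2\pi}}s\Big(\Phi(z)-\frac12\Big)=(1+\chi s^2)D-\frac{s^2}6\big\{(1+p)D^2+D^3\big\}+\mathcal O(s^4).\tag{5}
$$

The distribution function of $K+U$ interpolates $a\mapsto\Phi(z)$ linearly between integers. At a point with fractional part $\vartheta$ and $|D|\le1$, interpolation leaves $D$ unchanged and replaces $D^2$ and $D^3$ by
$$
D^2+q^2\vartheta(1-\vartheta)\qquad\text{and}\qquad D^3+3Dq^2\vartheta(1-\vartheta)+q^3\vartheta(1-\vartheta)(1-2\vartheta).
$$
For small $s$, the interpolated form of (5) changes sign between $D=-1$ and $D=1$. At the median it vanishes. This gives first $D=\mathcal O(s^2)$, and then
$$
D=\frac{s^2q^2}3\,\vartheta(1-\vartheta)(1-q\vartheta)+\mathcal O(s^4).
$$
The periodic extension of $\vartheta(1-\vartheta)(1-q\vartheta)$ is Lipschitz uniformly in $q$, and the median is $\nu+\mathcal O(s^2/q)$. We may therefore replace $\vartheta$ by $\theta$. The median equals $a_*+D/q$, which is the stated expression. ∎

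## Appendix A. Proofs for Section 2

### A.1. Preliminaries

The exchange $(a,r,p)\mapsto(r,a,q)$ changes the signs of $t,\eta,z,S_k,y_k$ and $R_N$, and preserves $h$ and $m$. For upper bounds we may thus assume $\eta\ge0$.

**Integral representation.** Let
$$
\Gamma^*(x)=\frac{\Gamma(x)}{\sqrt{2\pi}\,x^{x-1/2}e^{-x}},\qquad\kappa(h)=\frac{\Gamma^*(h/(\alpha\beta))}{\Gamma^*(h/\alpha)\,\Gamma^*(h/\beta)} .
$$
The function $\kappa$ is analytic and zero-free off $(-\infty,0]$. On the positive axis $\Gamma^*$ decreases to $1$, so $0<\kappa<1$ there. Since $a=h/\beta$ and $r=h/\alpha$,
$$
\alpha^a\beta^r/B(a,r)=\kappa(h)\sqrt{h/2\pi}.\tag{6}
$$
Also $p=\alpha(1-\beta t)$, $q=\beta(1+\alpha t)$ and $dp/(pq)=-f\,d\eta$. Therefore
$$
I_p(a,r)=\kappa(h)\sqrt h\int_\eta^\infty\phi(\sqrt h\,x)f(x)\,dx,\tag{7}
$$
and $1-I_p(a,r)$ is the same integral over $(-\infty,\eta)$.

**Size of $t/\eta$.** Put $\lambda=1+|\eta|$. Then
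$$
\frac1\lambda\le\frac t\eta\le\lambda,\qquad|y_0|\le1,\qquad\frac{t/\eta}{\max(1,|t|)}\le\frac4\lambda.\tag{8}
$$
To see this, take $t>0$ and $\tau=t/\eta$. On $[0,t]$ we have $1-t\le V\le1+t$, so (2) gives $1-\tau\eta\le\tau^2\le1+\tau\eta$. This implies the first claim. The second follows from $\log\lambda\le|\eta|$, and the third from $\min(\lambda,1/|\eta|)\le4/\lambda$.

**Structure of $y_k$.** Definitions (2) and (4), as relations between $t$, $\eta$ and $y_k$, make sense for all $\alpha\in[0,1]$. We have $\eta=t\{2\int_0^1v\,dv/V(tv)\}^{1/2}$. By the inverse function theorem, $t$ and $y_0$ are jointly analytic in $(\eta,\alpha)$ on a set $\{|\eta|<2\eta_0\}\times\Omega$, where $\eta_0>0$ and $\Omega$ is a complex neighbourhood of $[0,1]$. By (4), every $y_k$ is analytic on the same set.

Let $\ell=\log(t/\eta)$. The derivation $\mathcal D=\eta^{-1}d/d\eta$ satisfies
$$
\mathcal D\eta^{-1}=-\eta^{-3},\qquad\mathcal Dt^{-1}=-V(t)/t^3,\qquad\mathcal D\ell=V(t)/t^2-\eta^{-2}.
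$$
It therefore acts on polynomials in $1/\eta,1/t,\ell$ without raising the degree in $\ell$. Moreover $y_k'=\mathcal D(\eta y_k)-\eta^{-2}(\eta y_k)$. By induction, $\eta y_k$ is such a polynomial, and
$$
\eta y_k=(-1)^kd_k\,\eta^{-2k}\ell^{k+1}+\text{terms of lower degree in }\ell,\qquad d_k>0.\tag{9}
$$
Indeed, the logarithm in (4) contributes degree at most $k$, while the square gives $d_k=\frac12\sum_{i+j=k-1}d_id_j$, with $d_0=1$.

### A.2. Proof of Lemma 1

Define $S=S(h)$ by
$$
I_p(a,r)=\Psi(w)-\phi(w)S/\sqrt h.\tag{10}
$$
In Steps 1–3, $\alpha$ and $\eta>0$ are fixed and $H=\eta^2/2$.

**Step 1: partial fractions.** Write $T(H)$ for $t$ as a function of $H$. By (7), $S=F_0-\kappa F$, where
$$
F(h)=h\int_0^\infty\frac{e^{-hx}\,dx}{T(H+x)},\qquad F_0(h)=\sqrt h\,\frac{\Psi(w)}{\phi(w)}=\tfrac12\sqrt{2\pi h}\,e^{hH}-\mathcal E(h),\tag{11}
$$
and $\mathcal E(h)=he^{hH}\int_0^\eta e^{-hx^2/2}dx$ is entire.

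With $\gamma=\beta/\alpha$, relation (2) reads $p(1-p)^\gamma=X$, where $X=\alpha\beta^\gamma e^{-\beta H}$. Lagrange's formula says that if $p=X\varphi(p)$ with $X$ small, then $G(p)/(1-X\varphi'(p))=\sum_jX^j[u^j]G(u)\varphi(u)^j$. Taking $\varphi(u)=(1-u)^{-\gamma}$ and $G(u)=(1-u)^{-1}$ gives
$$
\frac1{\beta t}=\frac1{1-p/\alpha}=\sum_{j\ge0}\binom{(1+\gamma)j}jX^j .
$$
By (6) with $(a,r)=(j,\gamma j)$, this is
$$
\frac1t=\beta+\sum_{j\ge1}\mu_j,\qquad\mu_j=\frac{\beta\,\kappa(j\beta)}{\sqrt{2\pi j\beta}}\,e^{-j\beta H}.\tag{12}
$$
Both sides are analytic in $H>0$, so (12) holds for every $H>0$. Termwise integration yields
$$
F(h)=\beta+\sum_{j\ge1}\mu_j\,\frac h{h+j\beta}.\tag{13}
$$
Thus $F$ is meromorphic in $\mathbb C$, and $S$ is analytic off $(-\infty,0]$.

**Step 2: an exact formula.** Off $[0,\infty)$, define
$$
\widetilde S(h)=-\mathcal E(h)-\frac{F(h)}{\kappa(-h)}-\tfrac12\sqrt{-2\pi h}\;e^{hH}\cot\frac{\pi h}\beta .
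$$
At $h=-j\beta$, the last two terms have the opposite residues $\pm\beta e^{-j\beta H}\sqrt{j\beta/2\pi}$. So $\widetilde S$ is analytic. For $\operatorname{Im}h>0$ we have $\sqrt{-h}=-i\sqrt h$, and hence
$$
\widetilde S(h)=F_0(h)-\frac{F(h)}{\kappa(-h)}+\frac{\sqrt{2\pi h}\,e^{hH}}{e^{-2\pi ih/\beta}-1}.\tag{14}
$$
Both $S$ and $\widetilde S$ commute with complex conjugation and are $\mathcal O_{\alpha,\eta}(|h|^{-1/2})$ near $0$.

Let $|h|=(n+\frac12)\beta$, with the integer $n$ tending to infinity. The following limits are uniform.

- $F\to1/t$, by (12), (13) and dominated convergence, because $|h+j\beta|\ge\big||h|-j\beta\big|\ge\beta/2$.
- $F_0\to1/\eta$, because $\Psi(w)/\phi(w)\sim1/w$ for $|\arg w|\le\pi/2$.
- $\kappa\to1$ in the closed right half-plane, by Stirling's formula.
- The last term of (14) tends to $0$ in the second quadrant, where it is $\mathcal O(|h|^{1/2}e^{-H|\operatorname{Re}h|-2\pi\operatorname{Im}h/\beta})$.

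So $S\to S_0$ on the right semicircles and $\widetilde S\to S_0$ on the left ones. For a point $h>0$, apply Cauchy's formula to $S-S_0$ on the right half-disc. The corresponding integral of $\widetilde S-S_0$ around the left half-disc is zero. Adding the two and letting $n\to\infty$ gives
$$
S(h)=S_0+\frac1\pi\operatorname{Re}\int_0^\infty\frac{\Delta(v)}{h-iv}\,dv,\qquad\Delta(v)=S(iv)-\widetilde S(iv).\tag{15}
$$

Put $b_\alpha=(e^{2\pi v/\alpha}-1)^{-1}$ and $b_\beta=(e^{2\pi v/\beta}-1)^{-1}$. The reflection formula gives $|\Gamma^*(iv)|^2=(1-e^{-2\pi v})^{-1}$. Since $1/(\alpha\beta)=1/\alpha+1/\beta$,
$$
|\kappa(iv)|^{-2}=1+b_\alpha+b_\beta=\tfrac12\coth\frac{\pi v}\alpha+\tfrac12\coth\frac{\pi v}\beta\ge\max\Big(1,\frac1{2\pi v}\Big).\tag{16}
$$
Together with (14), this shows that
$$
\Delta(v)=\kappa(iv)F(iv)\,(b_\alpha+b_\beta)-\sqrt{2\pi iv}\,e^{ivH}b_\beta.\tag{17}
$$
Expanding $1/(h-iv)$ in (15) gives $S=\sum_{k<N}S_k^\circ h^{-k}+\sqrt h\,R_N$, where $S_0^\circ=S_0$, the $S_k^\circ$ do not depend on $h$, and
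$$
R_N=\frac1{\pi h^{N+1/2}}\operatorname{Re}\int_0^\infty\frac{(iv)^{N-1}\Delta(v)}{1-iv/h}\,dv.\tag{18}
$$
Step 4 will show that $S_k^\circ=S_k$, so that this is the remainder in the lemma.

**Step 3: the bound.** By (12) and (13), $|F(iv)|\le1/t$. Comparing the sum in (13) with an integral also gives
$$
|F(iv)|\le1+\int_0^\infty\frac{\min(1,v/u)}{\sqrt{2\pi u}}\,du=1+\frac2\pi\sqrt{2\pi v}.
$$
By (16), $|\kappa(iv)F(iv)|\le\sqrt{2\pi v}\,\min(1+2/\pi,1/t)$. Next,
$$
h^{-N-1/2}\int_0^\infty v^{N-1/2}b_\beta\,dv=\frac{\Gamma(N+\frac12)\,\zeta(N+\frac12)}{(2\pi a)^{N+1/2}},
$$
and the same identity holds with $(b_\alpha,r)$ in place of $(b_\beta,a)$. Hence
$$
|R_N|\le\sqrt{2/\pi}\;\zeta(\tfrac32)\,E_N\Big\{2\min\Big(1+\frac2\pi,\frac1t\Big)+\frac ma\Big\}.
$$
Since $t<1/\beta=a/h\le2a/m$, we have $m/a\le\min(1,2/t)$. The braces are thus at most $(3+4/\pi)/\max(1,t)$. Finally, $\sqrt{2/\pi}\,\zeta(\frac32)(3+4/\pi)<9$.

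**Step 4: the coefficients.** By symmetry, the expansion holds uniformly in $\eta\ne0$. The function $S$ is continuous in $\eta$. By induction, each $S_k^\circ$ is a uniform limit, as $h\to\infty$, of functions continuous on $\mathbb R$. So the coefficients and the bound extend continuously to $\eta=0$.

Differentiating (7) and (10) gives
$$
h^{-1}S'-\eta S=\kappa(h)f-1.\tag{19}
$$
Integrate (19) from $0$ to $\eta$, insert the expansion of $S$ and Stirling's series $\kappa\sim\sum\kappa_kh^{-k}$, and compare powers of $h$. This shows that $S^\circ_{k-1}$ is continuously differentiable, with $(S^\circ_{k-1})'=\eta S^\circ_k+\kappa_kf$. At $\eta=0$ we get $\kappa_k=(S_{k-1}^\circ)'(0)$. This is the recursion (3), so $S_k^\circ=S_k$. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

We take $\eta\ge0$ and put
$$
M=2\pi m,\qquad A=M/h\in[2\pi,4\pi],\qquad W_N=\Big(\frac N{eM}\Big)^N.
$$
The number $A$ depends only on $\alpha$. By Stirling's formula, $W_N\asymp\sqrt h\,E_N$.

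The task is to pass from $S$ to $z$ without losing a factor that depends on $N$ or $\eta$. We solve for $z$ with $S$ replaced by its truncated series, on a complex disc in $\epsilon=1/h$ of radius slightly below $eA/N$.

**Step 1: an implicit equation with uniform bounds.** Write $z=w+y/\sqrt h$ and
$$
\mathcal J(\epsilon,y)=\int_0^ye^{-\eta x-\epsilon x^2/2}\,dx .
$$
Then (1) and (10) say that $\mathcal J(1/h,y)=S$. Also $\mathcal J(0,y_0)=S_0$. Using $t/\eta=e^{\eta y_0}$, define
$$
\begin{aligned}
\mathcal G(\epsilon,Z)&=\frac{\lambda t}\eta\big\{\mathcal J(\epsilon,y_0+Z/\lambda)-S_0\big\}\\
&=\int_0^Ze^{-\eta x/\lambda-\epsilon(y_0+x/\lambda)^2/2}\,dx+\lambda\int_0^{y_0}e^{\eta(y_0-x)}\big(e^{-\epsilon x^2/2}-1\big)\,dx .
\end{aligned}
$$
This entire function is $\mathcal O(1)$ for complex $|\epsilon|,|Z|\le1$. For the first term this follows from $|y_0|\le1$. For the second, use $|e^{-\epsilon x^2/2}-1|\le x^2$ and (8). The term is at most $2e$ if $\eta\le1$. If $\eta>1$, it is at most $2\lambda^2/\eta^3\le8$ when $y_0\ge0$, and at most $\lambda/\eta\le2$ when $y_0<0$.

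We have $\mathcal G(0,0)=0$ and $\partial_Z\mathcal G(0,0)=1$. By Cauchy's estimates and Rouché's theorem, there is a universal $\rho_0>0$ such that, for $|\epsilon|,|\sigma|\le\rho_0$, the equation $\mathcal G(\epsilon,Z)=\sigma$ has a unique solution $Z=\mathcal Z(\epsilon,\sigma)$ in a fixed small disc. It is analytic, and
$$
\mathcal Z=\sigma+\mu\epsilon+\mathcal O(|\epsilon|^2+|\sigma|^2),\qquad\partial_\sigma\mathcal Z=1+\mathcal O(|\epsilon|+|\sigma|),\tag{20}
$$
where $\mu=\mu(\alpha,\eta)=\mathcal O(1)$. For real arguments $\mathcal Z$ is real. It is then the only real solution, because $\mathcal G$ increases strictly in $Z$. Consequently,
$$
\lambda(y-y_0)=\mathcal Z(1/h,\sigma_*),\qquad\sigma_*=\frac{\lambda t}\eta(S-S_0),\tag{21}
$$
provided that $1/h\le\rho_0$ and $|\sigma_*|\le\rho_0$.

**Step 2: the Taylor coefficients.** Let $\hat S=\mathcal J(\epsilon,\hat y)$, a formal series in $\epsilon$. Differentiating in $\eta$ and using (4) gives
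$$
\epsilon\hat S'-\eta\hat S=(1+\epsilon\hat y')e^{-\eta\hat y-\epsilon\hat y^2/2}-1=f\exp\Big\{\sum_{k\ge1}G_k(0)\epsilon^k\Big\}-1 .
$$
This has the form (19), so the coefficients of $\hat S$ obey (3) and equal $S_k$. Set
$$
\sigma_N(\epsilon)=\frac{\lambda t}\eta\sum_{k=1}^{N-1}S_k\epsilon^k .
$$
By uniqueness in the formal implicit function theorem, the Taylor polynomial of degree $N-1$ of $\mathcal Z(\epsilon,\sigma_N(\epsilon))$ is $\lambda\sum_{k=1}^{N-1}y_k\epsilon^k$.

**Step 3: the main estimate.** Since $S_k=\lim_{h\to\infty}h^{k+1/2}R_k$, Lemma 1 and (8) give, for $k\ge1$,
$$
\frac{\lambda t}\eta S_k=\mathcal O\Big(\Big(\frac k{eA}\Big)^k\Big),\qquad\sigma_*-\sigma_N(1/h)=\frac{\lambda t}\eta\sqrt h\,R_N=\mathcal O(W_N).\tag{22}
$$
Let $L=L_0+\log N$, $P=N+L$ and $\rho=eA/P$, where $L_0$ is a large universal constant. If $k\le3P/4$, then $(k/P)^k\le(k/P)(3/4)^{k-1}$. If $3P/4<k<N$, then $(k/P)^k\le e^{-3(P-k)/4}$ and $P-k\ge L$. Summing over $k$,
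$$
\sup_{|\epsilon|\le\rho}|\sigma_N(\epsilon)|=\mathcal O\big(P^{-1}+e^{-3L/4}\big).
$$
Fix $L_0$ so that this supremum and $\rho$ are below $\rho_0$ for all $N$. By (20), on $|\epsilon|\le\rho$,
$$
\mathcal Z(\epsilon,\sigma_N(\epsilon))-\sigma_N(\epsilon)-\mu\epsilon=\mathcal O\big(P^{-2}+e^{-3L/2}\big).\tag{23}
$$

Suppose now that $N\le2M$ and $M\ge M_0$, where $M_0$ is a large universal constant. Then $P\le2.4M$, so $1/(h\rho)=P/(eM)\le0.9$. Also $(h\rho)^{-N}\le e^LW_N$. For $N\ge2$, the polynomial $\sigma_N(\epsilon)+\mu\epsilon$ has degree less than $N$. Cauchy's estimates for (23) therefore bound the Taylor remainder of $\mathcal Z(\epsilon,\sigma_N(\epsilon))$ at $\epsilon=1/h$:
$$
\mathcal Z\big(1/h,\sigma_N(1/h)\big)-\lambda\sum_{k=1}^{N-1}\frac{y_k}{h^k}=\mathcal O\big((P^{-2}+e^{-3L/2})e^LW_N\big)=\mathcal O\Big(\frac{W_N}{\sqrt N}\Big).\tag{24}
$$
For $N=1$, the extra term $\mu/h$ is $\mathcal O(W_1)$, so the final bound in (24) still holds.

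The sequence $\log W_N$ is convex, so $W_N\le\max\{1/(eM),(2/e)^{2M}\}=\mathcal O(1/M)$ in our range. By (22) for $1$ and for $N$, both $\sigma_*$ and $\sigma_N(1/h)$ are $\mathcal O(1/M)$. Hence (21) applies, and (20) gives
$$
\mathcal Z(1/h,\sigma_*)-\mathcal Z\big(1/h,\sigma_N(1/h)\big)=\frac{\lambda t}\eta\sqrt h\,R_N+\mathcal O(W_N/M).
$$
Add (24) and divide by $\lambda\sqrt h$. We obtain
$$
z-z_N=\frac t\eta R_N+\mathcal O\Big(\frac{E_N}{\lambda\sqrt N}\Big),\qquad M\ge M_0,\quad1\le N\le2M.\tag{25}
$$
With Lemma 1 and (8), this proves (i) in this range.

**Step 4: the rest of (i).** Letting $h\to\infty$ in the case just proved shows that $y_k=\lim h^{k+1/2}(z-z_k)$, and that
$$
|y_k|\,h^{-k-1/2}=\mathcal O(E_k/\lambda),\qquad k\ge1.\tag{26}
$$
Both sides scale in the same way with $h$, so (26) holds for all $h$.

Let $M\ge M_0$ and $N>2M$. For $k\ge\lfloor2M\rfloor$ we have $E_{k+1}/E_k=(k+\frac12)/M\ge\frac32$. Starting from $z_{\lfloor2M\rfloor}$ and summing (26) proves (i).

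Let $2\pi\le M<M_0$, so that $h\ge\frac12$, $h\asymp1$ and $\kappa\asymp1$. Here $E_k\le E_NM_0^{N-k}/(N-k)!$ for $1\le k\le N$. By (26), it suffices to show that $z-z_1=\mathcal O(1/\lambda)$. For bounded $\eta$, both tails are bounded below by (7) and (8), so $z$ and $z_1$ are bounded.

For $\eta\ge4$, (8) gives $t\ge\frac12$ and $w/2\le z_1\le3w/2$. On $[H,\infty)$, the derivative of $T$ is $V(T)/T\le3$. Hence $t\le T(H+x)\le t(1+6x)$, and $F(h)\asymp1/t$ by (11). It follows that
$$
\Psi(z)\asymp\frac{\phi(w)}t,\qquad\Psi(z_1)\asymp\frac{\phi(z_1)}{z_1}\asymp\frac{\phi(w)e^{-\eta y_0}}\eta=\frac{\phi(w)}t .
$$
Since $\phi(x)/\Psi(x)\ge\max(x,0)$, we obtain $\max(z,0)^2-z_1^2=\mathcal O(1)$. For $\eta$ above a universal constant, this forces $z>0$ and $z-z_1=\mathcal O(1/\eta)$. Part (i) is proved.

**Step 5: proof of (ii).** For $N\le M$ we have $E_N\le E_1=\mathcal O(1)$. By (i) and (8), both $z$ and $z_N$ equal $w+\mathcal O(1)$. The logarithmic derivatives of $\Phi$ and $\Psi$ at $x$ are $\mathcal O(1+|x|)$, so
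$$
\Big|\log\frac{\Psi(z)}{\Psi(z_N)}\Big|+\Big|\log\frac{\Phi(z)}{\Phi(z_N)}\Big|=\mathcal O\Big(\frac{1+|w|}{1+|\eta|}E_N\Big).
$$
The right side is $\mathcal O(\sqrt h\,E_N)=\mathcal O(W_N)$, and $W_N\le e^{-N}$. We may therefore exponentiate. For $N=\lfloor M\rfloor$ we have $W_N\le e^{1-M}$.

**Step 6: proof of (iii) for large $N$.** By symmetry, assume $a=m$. Then $\beta\ge\frac12$, $A=2\pi/\beta$ and $b_\alpha\le b_\beta=(e^{Av}-1)^{-1}$. As $p$ varies, $\eta$ takes every real value. Choose $\eta>0$ with $H=A\omega$, where $\omega\in[N^{-3/4},2N^{-3/4}]$. Then $t\asymp\eta\asymp N^{-3/8}$ and $t/\eta=1+\mathcal O(N^{-3/8})$.

Since $|\kappa(iv)F(iv)|\le1/t$, the first term of (17) contributes to (18) at most
$$
\frac{2\,\zeta(N)\,\Gamma(N)}{\pi t\,A^Nh^{N+1/2}}=\mathcal O(N^{-1/8}E_N).
$$
Let $Y$ have the standard gamma law with shape $N+\frac12$. The second term of (17) contributes exactly
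$$
-\sqrt{\frac2\pi}\,E_N\operatorname{Re}\Big\{e^{i\pi(2N-1)/4}\;\mathbb E\,\frac{e^{i\omega Y}}{(1-e^{-Y})(1-iY/M)}\Big\}.
$$
We have $\mathbb E(1-e^{-Y})^{-1}=\zeta(N+\frac12)=1+\mathcal O(2^{-N})$ and $\mathbb E|Y-N|=\mathcal O(\sqrt N)$. The function $x\mapsto e^{i\omega x}/(1-ix/M)$ has Lipschitz constant at most $\omega+1/M$. So the expectation in the display equals
$$
\frac{e^{i\omega N}}{1-iN/M}+\mathcal O(N^{-1/4}).
$$
Its leading term has modulus at least $1/\sqrt2$. The phase $\omega N$ ranges over an interval of length $N^{1/4}$, which exceeds $2\pi$ for large $N$. For a suitable $\omega$, (25) therefore gives
$$
|z-z_N|\ge\big\{\pi^{-1/2}-\mathcal O(N^{-1/8})\big\}E_N\ge\tfrac12E_N,\qquad N_0\le N\le M,
$$
where $N_0\ge M_0$ is universal.

**Step 7: proof of (iii) for $N<N_0$.** Fix $\alpha\in[0,\frac12]$ and let $\eta\to\infty$. By (2), $0<1-\beta t\le e^{-\beta\eta^2/2}$. By (9), $\eta y_N$ then differs by an exponentially small amount from a nonzero polynomial in $1/\eta$ and $\log\eta$. So $y_N$ is not identically zero.

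By analyticity, $\max_{|\eta|\le\eta_0}|y_N|$ is positive. It is continuous in $\alpha$, so it has a positive lower bound over $\alpha\in[0,\frac12]$ and $N<N_0$. By (i),
$$
|z-z_N|\ge|y_N|\,h^{-N-1/2}-\mathcal O(E_{N+1}).
$$
For these finitely many $N$, we have $h^{-N-1/2}\asymp E_N$ and $E_{N+1}=\mathcal O(E_N/m)$. This proves (iii) when $m_0$ is large enough. ∎

*Proof of Corollary 1.* If $a\ge rp/(2q)$, then $m\ge rp/2$ and Theorem 1(i) applies. Otherwise $u=qa/(rp)-1<-\frac12$, and identity (27) below gives $w\le u\sqrt{rp}\le-\sqrt{rp}/2$. By Theorem 1(i), both $z$ and $z_N$ equal $w+\mathcal O_N(1)$. So $\Phi(z)$ and $\Phi(z_N)$ are both $\mathcal O_N(e^{-rp/16})$. ∎

## Appendix B. Expansion near the mean

Let $s=(rp)^{-1/2}$ and $u=s\delta_a=qa/(rp)-1$. Then
$$
\alpha=\frac{p(1+u)}{1+pu},\qquad t=\frac{u(1+pu)}{1+u},\qquad h^{-1/2}=s\,\psi,\qquad\text{where }\ \psi=\sqrt{\frac{1+pu}{1+u}} .
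$$
Differentiating the last formula in (2) twice in $u$ shows that, for all $u>-1$,
$$
\frac{s^2w^2}2=\int_0^u\frac{(u-v)\,dv}{(1+v)(1+pv)}.\tag{27}
$$

**Lemma 2.** *There are a universal $u_0\in(0,\frac12]$ and functions $g_k(u,p)$, analytic near $[-u_0,u_0]\times[0,1]$, such that for $rp\ge2$, $|u|\le u_0$ and $N\ge1$,*
$$
sz=\sum_{k=0}^Ns^{2k}g_k(u,p)+\mathcal O_N(s^{2N+2}).
$$
*Moreover,*
$$
g_0=u-\frac{1+p}6u^2+\frac{5+4p+5p^2}{72}u^3+\mathcal O(u^4),
$$
$$
g_1=\frac{2p-1}3+\frac{5+p-7p^2}{36}u+\mathcal O(u^2),\qquad g_2=\frac{(2p-1)(13+29pq)}{1620}+\mathcal O(|u|).
$$

*Proof.* Take $g_0=\eta/\psi$ and $g_k=\psi^{2k-1}y_{k-1}$ for $k\ge1$. Their analyticity follows from Appendix A.1. Since $m\ge h\ge rp/2\ge1$, the expansion is Theorem 1(i). The formula for $g_0=sw$ follows from (27).

Solving $tt'=\eta V(t)$ in powers of $\eta$ gives
$$
t=\eta+\frac{\alpha-\beta}3\eta^2+\frac{1-13\alpha\beta}{36}\eta^3-\frac{(\alpha-\beta)(1+23\alpha\beta)}{270}\eta^4+\mathcal O(|\eta|^5).
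$$
Therefore
$$
y_0=\frac{\alpha-\beta}3-\frac{1+5\alpha\beta}{36}\eta-\frac{(\alpha-\beta)(1+23\alpha\beta)}{1620}\eta^2+\mathcal O(|\eta|^3).
$$
Since $G_1=y_0'-y_0^2/2$, we get $G_1(0)=-(1-\alpha\beta)/12$ and
$$
y_1(0)=G_1'(0)=\frac{(\alpha-\beta)(13+29\alpha\beta)}{1620}.
$$
Substituting $\alpha=p+pqu+\mathcal O(u^2)$, $\eta=u+\mathcal O(u^2)$ and $\psi=1-qu/2+\mathcal O(u^2)$ gives $g_1$ and $g_2$. ∎

## References

Alfers, D. and Dinges, H. (1984). A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete* 65, 399–420.

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73, 307–322.

Boyd, W. G. C. (1994). Gamma function asymptotics by an extension of the method of steepest descents. *Proc. Roy. Soc. London A* 447, 609–630.

Coeurjolly, J.-F. and Rousseau-Trépanier, J. (2019). The median of a jittered Poisson distribution. arXiv:1901.05367.

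Cressie, N. (1978). A finely tuned continuity correction. *Ann. Inst. Statist. Math.* 30, 435–442.

Dunster, T. M., Paris, R. B. and Cang, S. (1998). On the high-order coefficients in the uniform asymptotic expansion for the incomplete gamma function. *Methods Appl. Anal.* 5, 223–247.

Elezović, N. (2026a). The classical discrete laws near the mode: complete local expansions for the negative binomial and hypergeometric distributions. arXiv:2608.13631.

Elezović, N. (2026b). Absolute moments of the binomial distribution folded at its mean. arXiv:2609.04416.

Gil, A., Segura, J. and Temme, N. M. (2020). Asymptotic inversion of the binomial and negative binomial cumulative distribution functions. arXiv:2001.03953.

Harremoës, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

Kolassa, J. E. and McCullagh, P. (1990). Edgeworth series for lattice distributions. *Ann. Statist.* 18, 981–985.

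Lyon, R. F. (2026). On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202.

Nemes, G. and Olde Daalhuis, A. B. (2016). Uniform asymptotic expansion for the incomplete beta function. *SIGMA* 12, 101.

Olde Daalhuis, A. B. (1998). On the resurgence properties of the uniform asymptotic expansion of the incomplete gamma function. *Methods Appl. Anal.* 5, 425–438.

Ouimet, F. (2021). A refined continuity correction for the negative binomial distribution and asymptotics of the median. arXiv:2103.08846.

Peizer, D. B. and Pratt, J. W. (1968). A normal approximation for binomial, F, beta, and other common, related tail probabilities, I. *J. Amer. Statist. Assoc.* 63, 1416–1456.

Raab, W. (1984). Die Ungleichungen von Vietoris. *Monatsh. Math.* 98, 311–322.

Temme, N. M. (1975). Uniform asymptotic expansions of the incomplete gamma functions and the incomplete beta function. *Math. Comp.* 29, 1109–1114.

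Temme, N. M. (1982). The uniform asymptotic expansion of a class of integrals related to cumulative distribution functions. *SIAM J. Math. Anal.* 13, 239–253.

Temme, N. M. (1987). Incomplete Laplace integrals: uniform asymptotic expansion with application to the incomplete beta function. *SIAM J. Math. Anal.* 18, 1638–1663.

Temme, N. M. (1992). Asymptotic inversion of the incomplete beta function. *J. Comput. Appl. Math.* 41, 145–157.

Zubkov, A. M. and Serov, A. A. (2012). A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.
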